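# Classifying Misaligned Curves at the Aligned Rate: Minimax Theory for Two-level Functional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves to be classified are often modelled as class templates that are randomly warped in time and perturbed by a Gaussian process. The Bayes rule is then nonlinear in the curve and depends on an unknown distribution over warping functions. In this paper, we determine the statistical cost of this misalignment. If the warped templates have smoothness $s$ relative to the noise, the cost is only a constant factor. With no assumption on the form of the warping distribution, the minimax risk for the class probabilities has order $N^{-2s/(2s+1)}$, exactly as for aligned curves. This rate is attained in polynomial time when the noise covariance is known, and for $s\ge1/2$ it remains attainable when the covariance is unknown. The underlying result is general: Gaussian location mixtures over a smoothness class have the same order of entropy and minimax risk as single Gaussians. For unrestricted warps the cost is no longer constant. With templates of bounded variation in white noise, the risk rises from $N^{-2/3}$ to $N^{-2/3}\exp\{\Theta((\log N)^{2/5})\}$.

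## 1 Introduction

Observations in medicine and movement science often take the form of curves, and assigning them to groups is a basic task of functional data analysis (Ramsay and Silverman, 2005). The attainable accuracy depends strongly on the model. For example, Delaigle and Hall (2012) showed that linear rules are optimal for Gaussian classes with a common covariance; Gadat et al. (2020) obtained polynomial minimax rates for two smooth templates in white noise; and Meister (2016) found that general nonparametric functional classification has only logarithmic rates.

Real curves, however, are usually misaligned. Tang, Zeng, Shi and Kim (2020) addressed this with a two-level model. The first level, in the style of Raket et al. (2014), describes each curve as a randomly warped template plus a Gaussian process. The second is a logistic regression on the aligned curve and scalar covariates. They concluded that alignment leaves the convergence rate unchanged, but their proof treats the aligned curves as observed. When the warped templates are smoother than the Gaussian process, different warps give equivalent laws, so no sampling frequency reveals an individual warp. Each class is then an infinite-dimensional Gaussian mixture, and it is not evident whether the polynomial or the logarithmic regime applies.

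Only partial results are available for such mixtures. Bontemps and Gadat (2013) considered random shifts with an unknown law. They obtained the Hellinger rate $N^{-s/(2s+2)}\log N$ and noted that the minimax rate was unknown. Delaigle and Meister (2021) treated general Wiener mixtures by Hermite series. Their polynomial rates require stretched-exponential decay of the mixing covariance, and their upper and lower bounds differ. In fixed dimension, mixtures cost logarithmic factors more than a single Gaussian (Kim and Guntuboyina, 2022; see also Jia et al., 2023).

We prove that over an infinite-dimensional smoothness class, mixing costs no logarithmic factor at all. This settles the question of Bontemps and Gadat. It also establishes a version of the conclusion of Tang et al. with latent warps, a nonparametric warping law and an unknown covariance. We then show that the conclusion fails for unrestricted warps, and we identify the order of the exponent in the loss.

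Our estimator starts from the Hermite expansion used by Delaigle and Meister. Comparing mixtures through moment tensors follows Bandeira et al. (2020) and Doss et al. (2023), and nuclear-norm denoising is standard (Koltchinskii et al., 2011). The new point is that each dyadic block of each moment tensor lies in a small nuclear-norm ball. The resulting gain makes the contributions of all interactions, of all orders, summable.

The paper is arranged as follows. Sect. 2.1 specifies the model, Sect. 2.2 and Sect. 2.3 describe estimation and prediction, and Sect. 2.4 states the theorems. Examples are given in Sect. 3 and a discussion in Sect. 4. The assumptions and all proofs are in the supplementary material.

## 2 The two-level model for misaligned curves

### 2.1 Model specification

We observe $N$ independent copies of $(y,v,x)$, where $y\in\{0,1\}$ is a label, $v$ is a vector of scalar covariates and $x$ is a possibly vector-valued curve on $[0,1]$. In the first level, given $y=k$,

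$$x=\tau_k\circ g+r+\zeta .\tag{1}$$

The template $\tau_k$ is unknown. The warp $g$ is a random increasing homeomorphism of $[0,1]$, whose law is unknown and may depend on $k$. The centred Gaussian process $r$, with covariance $S$, and the centred Gaussian measurement error $\zeta$ are independent of each other and of $(y,v,g)$.

Let $\mu$ be the law of $r+\zeta$ and $\mathbb H$ its Cameron–Martin space. For $\theta\in\mathbb H$, the shift of $\mu$ by $\theta$ has $\mu$-density $L_\theta(x)=\exp\{x(\theta)-\|\theta\|_{\mathbb H}^2/2\}$, where $x(\theta)$ is the Paley–Wiener functional. If $Q_k$ is the law of $\tau_k\circ g$ in class $k$, this class has density $f_{Q_k}$, where

$$f_Q=\int L_\theta\,dQ(\theta).$$

In the second level, $v$ is independent of $x$ given $y$, and $\operatorname{logit}\Pr(y=1\mid v)=v^{\mathsf T}b$. By Bayes' formula, $\pi=\Pr(y=1\mid v,x)$ is

$$\pi=\frac{e^{v^{\mathsf T}b}f_{Q_1}(x)}{f_{Q_0}(x)+e^{v^{\mathsf T}b}f_{Q_1}(x)} .\tag{2}$$

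Without warping, (2) is a functional logistic regression. With warping, it integrates over all alignments.

Smoothness is measured in an orthonormal basis $(\psi_l)$ of $\mathbb H$ through

$$\Theta_s(R)=\Big\{\theta:\ \sum_{l>m}\langle\theta,\psi_l\rangle_{\mathbb H}^2\le R^2(m+1)^{-2s}\ \text{ for all } m\ge0\Big\}.$$

**Remark 1.** Suppose a set lies within $R(m+1)^{-s}$ of some subspace of dimension at most $m$, for every $m\ge0$. Then it is contained in $\Theta_s(4^sR)$ for a suitable basis, obtained by successively orthonormalizing the subspaces for $m=2^i-1$. All our upper bounds also hold in finite dimension, with the missing coordinates omitted.

### 2.2 Estimation procedures

#### 2.2.1 Known covariance

Consider first a sample $x_1,\dots,x_N$ from a single density $f_Q$. Define the Hermite tensors $H_n(x)$ by $L_\theta=\sum_n\langle\theta^{\otimes n},H_n\rangle/n!$. Their entries are products of Hermite polynomials in the variables $x(\psi_l)$. With $M_n=\int\theta^{\otimes n}dQ$,

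$$f_Q=1+\sum_{n\ge1}\langle M_n,H_n\rangle/n!,\qquad \mathrm E\,H_n(x_1)=M_n .$$

Let $B_i=\{2^i,\dots,2^{i+1}-1\}$ for $i\ge0$. For $\mathbf i=(i_1,\dots,i_n)$, the block $M_{\mathbf i}$ is the restriction of $M_n$ to $B_{i_1}\times\dots\times B_{i_n}$. Put

$$D=2^{\sum_l i_l},\qquad \mathbf i^*=\sum_l i_l-\max_l i_l,\qquad \rho_{\mathbf i}=R^nD^{-s}.$$

Sort the $n$ modes by decreasing $i_l$ and assign them alternately to rows and columns. The block becomes a $d_1\times d_2$ matrix with

$$d_1d_2=D,\qquad d_1\ge d_2\ge2^{\mathbf i^*/2}.\tag{3}$$

If $Q$ is supported by $\Theta_s(R)$, then $M_{\mathbf i}$ is an average of rank-one matrices of norm at most $\rho_{\mathbf i}$. Its nuclear norm is therefore at most $\rho_{\mathbf i}$.

When $2^n\le N$ and $D\le N$, let $\hat M_{\mathbf i}$ be the Euclidean projection of the corresponding block of $N^{-1}\sum_jH_n(x_j)$ onto the nuclear-norm ball of radius $\rho_{\mathbf i}$. Set all other blocks to zero, and define

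$$\hat f=1+\sum_{n\ge1}\langle\hat M_n,H_n\rangle/n! .\tag{4}$$

There are at most $2N^2$ active blocks, each with at most $N$ entries, and each projection soft-thresholds singular values. Hence $\hat f$ is computable in polynomial time.

For classification, compute $\hat f_k$ from the curves of class $k$, with $\hat f_k=1$ if there are none. Obtain $\hat b$ by least squares of $y$ on $\operatorname{expit}(v^{\mathsf T}b)$ over a $1/N$-net of the admissible $b$. Substituting $\hat b$ and the positive parts $\hat f_k^+$ in (2), with $0/0=1/2$, gives $\hat\pi$.

#### 2.2.2 Unknown covariance

Here we fit (2) directly. The ingredients are a Hilbert space $\mathbb G$ of test functions, a bounded set $\mathcal B\subset\mathbb G$, a large constant $A_1$ and an accuracy $\varepsilon$. Define

$$F_w(x)=\int\exp\{\langle\beta,x\rangle_{L^2}-\|\beta\|_{\mathbb G}^2/2\}\,dw(\beta),\qquad \Phi(\beta)=\big(\beta^{\otimes n}/\sqrt{n!}\big)_{n\ge0}.$$

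The map $\Phi$ takes values in the Hilbert sum of the tensor powers, and $\langle\Phi(\beta),\Phi(\beta')\rangle=e^{\langle\beta,\beta'\rangle}$. We use the same symbol over any Hilbert space.

Let $\mathcal W$ be the set of positive measures on $\mathcal B$ with mass in $[1/A_1,A_1]$, and put $\Lambda=(4+5A_1)^{1/2}$. Take a minimal $\varepsilon$-net of $\mathcal W$ for the distance $\|\int\Phi(\Lambda\beta)\,d(w-w')\|$. The estimator $\tilde\pi$ is the least squares fit to the labels among the functions

$$\pi_{b,w}=e^{v^{\mathsf T}b}F_{w_1}\big/\big(F_{w_0}+e^{v^{\mathsf T}b}F_{w_1}\big),$$

with $b,w_0,w_1$ in their nets. We use two versions. The constants $A$ and $\alpha$ below come from assumption (S3).

**Version I (no measurement error).** Let $\hat\Sigma$ be the average of $x_i\otimes x_i$ over half of the sample, and fit on the other half. Let $U_j$ be the span of the eigenfunctions of $\hat\Sigma$ with eigenvalue above $t_j=j^{-\alpha}/(4A)$. With $m=\lfloor N^{1/(2s+1)}\rfloor$, take $\varepsilon=m^{-s}$, $\mathbb G=U_m$, $\|\beta\|_{\mathbb G}^2=\langle\beta,\hat\Sigma\beta\rangle$ and

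$$\mathcal B=\{\beta:\ \|\beta\|_{\mathbb G}\le A_1,\ \operatorname{dist}_{\mathbb G}(\beta,U_j)\le A_1j^{-s}\text{ for } j\le m\}.$$

**Version II (white measurement error).** Take $\mathbb G=L^2[0,1]$, $\varepsilon=N^{-1/3}$ and $\mathcal B=BV(R+R^2)$. Here $BV(R)$ is the ball of radius $R$ for the norm $\|\theta\|_{BV}=|\theta(0)|+\mathrm{TV}(\theta)$.

### 2.3 Prediction

A new subject is assigned to class 1 when its estimated probability exceeds $1/2$. No alignment and no iteration over candidate labels is needed. Accuracy is measured at an independent subject by

$$\mathcal R(\hat\pi)=\mathrm E\{\hat\pi(v,x)-\pi(v,x)\}^2,$$

and by the excess $\mathcal E$ of the misclassification probability over that of the Bayes rule. Plug-in rules satisfy $\mathcal E\le2\mathcal R^{1/2}$.

### 2.4 Theoretical properties

Assumptions (S1)–(S4) are stated in the supplementary material. In brief:

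- (S1) bounds the scalar part.
- (S2) places the warped templates in $\Theta_s(R)$.
- (S3) prescribes polynomial eigenvalue decay for an otherwise unknown covariance.
- (S4) describes templates of bounded variation in white noise.

All statements are for large $N$ and small $\varepsilon$. The lower bounds assume $\dim\mathbb H=\infty$.

**Theorem 1 (Gaussian mixtures).** *Let $s>0$, and let $Q$ range over all probability measures on $\Theta_s(R)$.*

*(a) The logarithm of the Hellinger $\varepsilon$-covering number of $\{f_Q\}$ has order $\varepsilon^{-1/s}$.*

*(b) For every $p\in[2,\infty)$, the estimator (4) satisfies*

$$\sup_Q\mathrm E\|\hat f-f_Q\|_{L^p(\mu)}^2\le CN^{-2s/(2s+1)}.$$

*The same bound holds for the squared Hellinger risk of its normalized positive part. No estimator improves these orders, even if $Q$ is known to be a point mass.*

Thus an arbitrary mixture over $\Theta_s(R)$ is, up to a constant, no harder to learn than a single mean.

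**Theorem 2 (Known covariance).** *Under (S1) and (S2),*

$$\mathcal R(\hat\pi)\le CN^{-2s/(2s+1)},\qquad\mathcal E(\hat\pi)\le CN^{-s/(2s+1)}.$$

*Both orders are minimax optimal, already in the submodel without warping.*

**Theorem 3 (Unknown covariance).** *Under (S1)–(S3) with $s\ge1/2$, the conclusions of Theorem 2 hold for Version I of $\tilde\pi$, which uses no knowledge of $S$ beyond the constants in (S3).*

These two theorems say that misalignment does not change the rate. Suppose that the eigenvalues of $S$ have order $l^{-\alpha}$, and that the directions $S^{-1}(\tau_k\circ g)$ have coefficients $O(l^{-\gamma})$, in analogy with the conditions of Tang et al. Then $2s=\alpha+2\gamma-1$ and the rate is $N^{-(\alpha+2\gamma-1)/(\alpha+2\gamma)}$. This is the usual prediction rate of functional *linear* regression (compare Cai and Yuan, 2012). No eigenvalue gaps are required.

**Theorem 4 (Unrestricted warps).** *Let $\mathcal R_N^*$ be the minimax value of $\mathcal R$ under (S1) and (S4), over all warping laws. There are constants $0<c\le C$ such that*

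$$N^{-2/3}\exp\{c(\log N)^{2/5}\}\le\mathcal R_N^*\le N^{-2/3}\exp\{C(\log N)^{2/5}\}.$$

*Version II of $\tilde\pi$ attains the upper bound. In the submodel without warping, the minimax risk has order $N^{-2/3}$.*

The price of arbitrary warping therefore exceeds every power of $\log N$, but is smaller than every power of $N$. The lower bound holds even when the templates and the covariance are known.

## 3 Examples

### 3.1 Planar curves with Matérn effects

Let the two coordinates of $r$ be independent Matérn processes with known parameters and smoothness $\nu$, and let $\zeta=0$. Then $\mathbb H$ is the Sobolev space $W_2^{\nu+1/2}$, with an equivalent norm. For an integer $a>\nu+1/2$, suppose that $\|\tau_k\|_{W_2^a}$, $\|g\|_{C^a}$ and $1/g'$ are bounded by a constant.

By the chain rule, the warped templates lie in a ball of $W_2^a$. This ball is an ellipsoid in $\mathbb H$ with semi-axes of order $l^{-s}$, where $s=a-\nu-1/2$ (Edmunds and Triebel, 1996). Theorem 2 and Lemma 6 give the minimax rate $N^{-2s/(2s+1)}$.

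Now sample the curves on any common grid, with independent Gaussian errors of known variance. Sampling and adding noise contract the Cameron–Martin norm. By Remark 1, the upper bound holds for the class probability given the sampled data, with a constant independent of the grid.

### 3.2 Randomly shifted curves

In the model of Bontemps and Gadat (2013), a periodic function from a Sobolev ball of order $s$ is shifted according to an arbitrary unknown law and observed in white noise. The ball is shift invariant. By Theorem 1 and Lemma 6, the minimax Hellinger rate is $N^{-s/(2s+1)}$.

### 3.3 Estimating the warping law

Take $\tau(t)=t$ and $g(t)=t+ut(1-t)$ with $|u|\le1/2$, observed in white noise. Each curve reduces to $u$ plus a Gaussian error. The law of $u$ can therefore be estimated only at a logarithmic rate in Wasserstein distance (Wu and Yang, 2020). Classification can thus be far easier than recovering the phase variation.

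## 4 Discussion

We have shown that smooth latent warping affects the minimax risk of functional classification only through a constant, whereas unrestricted warping has a small but unbounded cost. The upper bounds use only the support of $Q_k$. They remain valid when the templates are themselves random and depend on the warps.

Several questions are left open. The constants grow quickly with $R$, and we have not studied finite-sample behaviour. The smoothness parameters are taken as known. The estimator $\tilde\pi$ is not computationally efficient, and Theorem 3 does not cover $s<1/2$. Finally, the constants $c$ and $C$ in Theorem 4 are not matched.

## Supplementary material: assumptions and technical proofs

Fix $A,R\ge1$. We use the following assumptions.

**(S1)** The vector $v$ has fixed dimension and is independent of $x$ given $y$. Moreover $\operatorname{logit}\Pr(y=1\mid v)=v^{\mathsf T}b$, with $\|v\|\le A$ and $\|b\|\le A$.

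**(S2)** $Q_0$ and $Q_1$ are supported by $\Theta_s(R)$.

**(S3)** $\zeta=0$. The operator $S$ on $L^2$ has eigenfunctions $\phi_l$ and nonincreasing eigenvalues with $A^{-1}l^{-\alpha}\le\lambda_l\le Al^{-\alpha}$, where $\alpha>1$. The basis in (S2) is $\psi_l=\lambda_l^{1/2}\phi_l$.

**(S4)** The curves are real valued and $\zeta$ is standard white noise. Moreover $\|\tau_k\|_{BV}\le R$ and $\sup_u\|S(\cdot,u)\|_{BV}\le R$.

The positive constants $c,C$ may change from line to line. They depend only on $A,R,s,\alpha$, the dimension of $v$, the constant $A_1$ where it appears, and any fixed exponent in use.

Write $\operatorname{Ent}(K,\delta)$ for the logarithm of the least number of closed $\delta$-balls covering $K$. Write $\mathcal K(\Theta)$ for the closed absolutely convex hull of $\Phi(\Theta)$. The map $\Phi$ is Lipschitz on bounded sets.

We rely on five standard results.

**(T1) Hypercontractivity** (Janson, 1997, Ch. 5). For $p\ge2$ and tensors $T_n$,

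$$\Big\|\sum_n\langle T_n,H_n\rangle/n!\Big\|^2_{L^p(\mu)}\le\sum_n(p-1)^n\|T_n\|^2/n! .$$

In particular, $\|\int L_\theta\,dw\|_{L^p(\mu)}\le\|\int\Phi(\sqrt{p-1}\,\theta)\,dw\|$ for finite signed measures $w$ of bounded support.

**(T2) Gaussian comparison** (Vershynin, 2018, Ch. 7). A set $K$ of Gaussian width at most $W$ has $\operatorname{Ent}(K,\delta)\le CW^2/\delta^2$. Of two centred Gaussian processes, one with uniformly smaller increment variances has the smaller expected supremum.

**(T3) Least squares** (Györfi et al., 2002, Theorem 7.1). Least squares over $M$ fixed $[0,1]$-valued functions has risk at most $C$ times the sum of the best squared approximation error and $(1+\log M)/N$.

**(T4) Sample covariances** (Koltchinskii and Lounici, 2017). Let a centred Hilbert-valued vector have linear functionals whose sub-Gaussian norms are at most $C$ times their standard deviations. Suppose its covariance has norm at most $C$ and trace at most $Cm$, where $1\le m\le N$. Then the sample covariance has operator-norm error $O(\sqrt{m/N})$ with probability at least $1-e^{-m}$.

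**(T5) Fano's inequality.** Let $M\ge3$ laws have pairwise Kullback–Leibler divergence at most $(\log M)/10$. If every decision has total loss at least $\ell$ under any two of them, the minimax risk is at least $c\ell$.

Two elementary bounds are also needed. First, by Jensen's inequality,

$$\|f_Q\|_{L^p(\mu)}+\|1/f_Q\|_{L^p(\mu)}\le C\tag{5}$$

when $Q$ is supported by the ball of radius $R$. Second, for $F_k>0$ and $F_k'\ge0$,

$$\Big|\frac{F_1}{F_0+F_1}-\frac{F_1'}{F_0'+F_1'}\Big|\le\frac{|F_0-F_0'|+|F_1-F_1'|}{F_0+F_1}.\tag{6}$$

Indeed, if $t$ denotes the second ratio, the difference equals $\{(1-t)(F_1-F_1')-t(F_0-F_0')\}/(F_0+F_1)$.

Let $\pi'$ be obtained from (2) by substituting $b'$ and nonnegative functions $f_k'$, and let $P$ be the law of $(v,x)$. Then (5), (6) and Hölder's inequality give

$$\|\pi'-\pi\|_{L^2(P)}\le\|v^{\mathsf T}(b'-b)\|_{L^2(P)}+C\sum_k\|f_k'-f_{Q_k}\|_{L^4(\mu)}.\tag{7}$$

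We first establish six lemmas.

**Lemma 1.** *Let $m=N^{1/(2s+1)}$ and $u=D/m$. Every active block of (4) satisfies*

$$\frac{\mathrm E\|\hat M_{\mathbf i}-M_{\mathbf i}\|^2}{n!}\le C^nm^{-2s}\min\Big\{u,\ u^{-2s},\ \frac{u^{1/2-s}\,2^{-\mathbf i^*/8}}{\sqrt{n!}}\Big\}.$$

**Proof.** Let $\xi_j$ be the block of $H_n(x_j)-M_n$, viewed as a matrix, and let $\bar\xi$ be the average of the $\xi_j$. By Cauchy–Schwarz, (5) and (T1) with $p=8$,

$$\mathrm E\langle T,\xi_1\rangle^4\le\sigma^4\|T\|^4\quad\text{for all }T,\qquad\text{where }\sigma^2=C7^nn! .$$

In particular, the covariance $\Gamma$ of the $D$ entries has norm at most $\sigma^2$.

Expand

$$\mathrm E\operatorname{tr}(\bar\xi\bar\xi^{\mathsf T})^2=N^{-4}\sum_{a,b,c,d}\mathrm E\operatorname{tr}(\xi_a\xi_b^{\mathsf T}\xi_c\xi_d^{\mathsf T}).$$

A term vanishes unless its indices are all equal or form two pairs. In Frobenius norm, the three pairings are bounded respectively by

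$$\|\mathrm E\xi_1\xi_1^{\mathsf T}\|^2\le\sigma^4d_1d_2^2,\qquad\|\mathrm E\xi_1^{\mathsf T}\xi_1\|^2\le\sigma^4d_1^2d_2,\qquad\|\Gamma\|^2\le\sigma^4D .$$

A term with four equal indices is at most $\mathrm E\|\xi_1\|^4\le\sigma^4D^2$. Since $d_2\le d_1$ and $d_2\le N$, the total is at most $4\sigma^4D^2/(d_2N^2)$. By (3),

$$\mathrm E\|\bar\xi\|_{\rm op}\le\sqrt2\,\sigma\sqrt{D/N}\;2^{-\mathbf i^*/8}.$$

The projection property gives $\|\hat M_{\mathbf i}-M_{\mathbf i}\|^2\le\langle\bar\xi,\hat M_{\mathbf i}-M_{\mathbf i}\rangle$. Both matrices lie in the nuclear-norm ball, so

$$\|\hat M_{\mathbf i}-M_{\mathbf i}\|^2\le\min\{\|\bar\xi\|^2,\ 4\rho_{\mathbf i}^2,\ 2\rho_{\mathbf i}\|\bar\xi\|_{\rm op}\}.$$

Take expectations, using $\mathrm E\|\bar\xi\|^2\le\sigma^2D/N$ and $D/N=um^{-2s}$. $\square$

**Lemma 2.** $\operatorname{Ent}(\mathcal K(\Theta_s(R)),\varepsilon)\le C\varepsilon^{-1/s}$.

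**Proof.** For countably many symmetric convex sets $K_\iota$, adding the centres of covering balls gives

$$\operatorname{Ent}\Big(\overline{\textstyle\sum K_\iota},\ \sum\delta_\iota\Big)\le\sum\operatorname{Ent}(K_\iota,\delta_\iota).\tag{8}$$

There is no convergence issue: when the right side is finite, all but finitely many sets are covered by one ball centred at zero.

*One block.* Let $K^0_{\mathbf i}$ be the convex hull of the tensors $u_1\otimes\dots\otimes u_n$, with $u_l$ a unit vector supported on $B_{i_l}$. Put $K_{\mathbf i}=\rho_{\mathbf i}K^0_{\mathbf i}/\sqrt{n!}$. Then $\mathcal K(\Theta_s(R))$ lies in the closure of $[-1,1]+\sum_{\mathbf i}K_{\mathbf i}$.

For $|c_l|\le1$ we have $1-\prod c_l\le\sum(1-c_l)$. Hence, for unit vectors,

$$\Big\|\bigotimes_l u_l-\bigotimes_l u_l'\Big\|^2\le\sum_l\|u_l-u_l'\|^2 .$$

By (T2), as in Chevet's inequality, $K_{\mathbf i}^0$ has Gaussian width at most $W=n2^{j/2}$, where $j=\max_l i_l$.

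Put $\delta_0=W/\sqrt D$. For $\delta\ge\delta_0$, (T2) bounds the entropy of $K_{\mathbf i}^0$ by $CD(\delta_0/\delta)^2$. For $\delta<\delta_0$, subdividing the $\delta_0$-balls bounds it by $CD+D\log(3\delta_0/\delta)$. It vanishes for $\delta\ge1$. Consequently, for every fixed $q>0$ and $q'=\min(q,2)$,

$$\operatorname{Ent}(K^0_{\mathbf i},\delta)\le CD^{1-q'/2}W^{q'}\delta^{-q}\le Cn^2\,2^{j}\,2^{\mathbf i^*(1-q'/2)}\delta^{-q}.$$

After rescaling to $K_{\mathbf i}$, the exponent of $2^{\mathbf i^*}$ becomes $1-sq-q'/2$, which is negative at $q=1/s$. We can therefore fix $q_-<1/s<q_+$ and $\kappa>0$ such that

$$\operatorname{Ent}(K_{\mathbf i},\delta)\le2^j(a2^{-js}/\delta)^q\quad\text{for }q=q_\pm,\qquad\text{where }a=C^n2^{-\kappa\mathbf i^*}/\sqrt{n!}.$$

*Summing over the largest index.* Group the blocks by $n$, by the first position of the maximum, and by the other $n-1$ indices. Within a group, $a$ is fixed and only $j$ varies.

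Given $\delta$, define $J\in\mathbb R$ by $a2^{-Js}=\delta$. Allocate the radii $\delta_j=c\delta2^{-\eta|j-J|}$, with $c$ such that they sum to at most $\delta$. The $j$th entropy is at most

$$C2^J\,2^{(j-J)(1-sq)+\eta q|j-J|}.$$

Use $q_-$ for $j\le J$ and $q_+$ for $j>J$. For small $\eta$ both series converge. By (8), the sum of the group has $\delta$-entropy at most $C2^J=C(a/\delta)^{1/s}$.

*Summing over groups.* Indexing the groups by $\iota$, we have

$$Z=\sum_\iota a_\iota^{1/(s+1)}\le\sum_n nC^n(n!)^{-1/(2s+2)}<\infty .$$

Apply (8) with $\delta_\iota=\varepsilon a_\iota^{1/(s+1)}/Z$. The total entropy is at most $CZ^{1+1/s}\varepsilon^{-1/s}$. The interval $[-1,1]$ contributes only a logarithm. $\square$

**Lemma 3.** *In Sect. 2.2.2, let $\mathcal B$ have radius at most $A_1$. Suppose that, given $(y,g)$, the Gaussian process $\beta\mapsto\langle\beta,x\rangle$ has mean $\langle a,\beta\rangle_{\mathbb G}$ and covariance operator $I+\Delta$ on $\mathbb G$, with $\|a\|_{\mathbb G}\le A_1$ and $\|\Delta\|_{\rm HS}\le A_1$. Then*

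$$\mathcal R(\tilde\pi)\le C\Big\{\inf_{w_0,w_1\in\mathcal W}\|\pi_{b,w}-\pi\|_{L^2(P)}^2+\varepsilon^2+\frac{\operatorname{Ent}(\mathcal K(\Lambda\mathcal B),\varepsilon/(2A_1))+\log N}{N}\Big\}.$$

**Proof.** All inner products in this proof are those of $\mathbb G$. Put $G(\beta)=\exp\{\langle a,\beta\rangle+\langle\beta,\Delta\beta\rangle/2\}$. Conditionally on $(y,g)$, (T1) gives, for signed $w$,

$$\|F_w\|_4^2\le\iint G(\beta)G(\beta')\,e^{3\langle\beta,(I+\Delta)\beta'\rangle}\,dw(\beta)\,dw(\beta').$$

Write $k_t=e^{t\langle\beta,\beta'\rangle}$. We dominate the three factors of the integrand in the order of positive semidefinite kernels.

- The last factor is dominated by $k_{3+3A_1}$, as is seen by expanding the exponential.
- Since $e^{\langle a,\beta\rangle}=\langle\Phi(a),\Phi(\beta)\rangle$, its rank-one kernel is dominated by $e^{A_1^2}k_1$.
- We have $e^{\langle\beta,\Delta\beta\rangle/2}=\langle T,\Phi(\sqrt{2A_1}\,\beta)\rangle$, where $T_{2n}=\sqrt{(2n)!}\,\Delta^{\otimes n}/\{(4A_1)^nn!\}$ and the odd components vanish. Since $\|T\|^2\le\sum_n\binom{2n}n16^{-n}\le2$, its rank-one kernel is dominated by $2k_{2A_1}$.

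By Schur's product theorem, the integrand is dominated by $Ck_{\Lambda^2}$. Hence, also unconditionally,

$$\|F_w\|_{L^4(P)}\le C\Big\|\int\Phi(\Lambda\beta)\,dw\Big\| .$$

For $w\in\mathcal W$, Jensen's inequality gives $\|1/F_w\|_{L^4(P)}\le C$. By (6), every $\pi_{b,w}$ is within $C(\varepsilon+1/N)$ of a candidate in $L^2(P)$. Finally, $\int\Phi(\Lambda\beta)\,dw\in A_1\mathcal K(\Lambda\mathcal B)$, so the logarithm of the size of the net for $\mathcal W$ is at most the stated entropy. Apply (T3). $\square$

**Lemma 4.** *Assume (S2) and (S3) with $s\ge1/2$. With probability at least $1-e^{-m}$, the following hold in Version I.*

*(i) $\dim U_j\le Cj$ for $j\le m$, and $\|\beta\|_{\mathbb G}\asymp\|S^{1/2}\beta\|$ on $\mathbb G$.*

*(ii) For each $j\le m$ there is a continuous linear map $\theta\mapsto\beta_j\in U_j$ with $\|\theta-S\beta_j\|_{\mathbb H}\le Cj^{-s}$ on $\Theta_s(R)$.*

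*(iii) The mean and covariance conditions of Lemma 3 hold for a large enough constant $A_1$.*

**Proof.** Work in the closed span of the $\phi_l$. Put $\vartheta=S^{-1/2}\theta$ and $B=\mathrm E\,\vartheta\otimes\vartheta$, where the expectation is over the random warped template. Then $\Sigma=\mathrm E\,x\otimes x=S^{1/2}(I+B)S^{1/2}$ lies between $S$ and $(1+R^2)S$.

Apply (T4) to $(S+\lambda_m)^{-1/2}x$, multiplied by an independent random sign to centre it. Its covariance has trace at most $C\sum_l\lambda_l/(\lambda_l+\lambda_m)\le Cm$. With the stated probability,

$$\|(S+\lambda_m)^{-1/2}(\hat\Sigma-\Sigma)(S+\lambda_m)^{-1/2}\|_{\rm op}\le\delta:=Cm^{-s}.\tag{9}$$

Note that $\lambda_j/(4A^2)\le t_j\le\lambda_j/4$. For large $N$, (9) implies

$$S/2-t_m/2\preceq\hat\Sigma\preceq(2+R^2)S+t_m/2.\tag{10}$$

The min–max principle gives the dimension bound in (i). The norm equivalence follows from (10), because $t_m\|\beta\|^2\le\|\beta\|_{\mathbb G}^2$ on $\mathbb G$.

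For (ii) we use a weighted form of the Davis–Kahan argument. Let $P_j$ project onto $\phi_1,\dots,\phi_j$, and let $\Pi$ project onto $U_j^\perp$. By (10), $\|S^{1/2}\Pi\|_{\rm op}^2\le3t_j\le\lambda_j$. Put

$$\omega=\lambda_j^{1/2}\|\Pi S^{-1/2}P_j\|_{\rm op}<\infty .$$

By (9), the operator $T=P_jS^{-1/2}\hat\Sigma S^{-1/2}P_j$ is at least $1/2$ on the range of $P_j$. For a unit vector $u$ in this range, let $z=T^{-1}S^{-1}u$. Then $\|z\|\le2/\lambda_j$ and

$$S^{-1/2}u=\hat\Sigma S^{-1/2}z-(I-P_j)\hat\Sigma S^{-1/2}z.\tag{11}$$

Since $\Pi$ is a spectral projection of $\hat\Sigma$,

$$\|\Pi\hat\Sigma S^{-1/2}z\|\le t_j\|\Pi S^{-1/2}z\|\le\omega/(2\lambda_j^{1/2}).$$

Moreover, (9) and $\|(I-P_j)B\|_{\rm op}\le R^2j^{-s}$ give

$$\|(I-P_j)\hat\Sigma S^{-1/2}P_j\|_{\rm op}\le\lambda_j^{1/2}(R^2j^{-s}+2\delta).$$

Applying $\Pi$ to (11) yields $\omega\le\omega/2+2(R^2j^{-s}+2\delta)$, so $\omega\le Cj^{-s}$. With $\beta_j=(I-\Pi)S^{-1/2}P_j\vartheta$, we obtain

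$$\|\theta-S\beta_j\|_{\mathbb H}=\|\vartheta-S^{1/2}\beta_j\|\le Rj^{-s}+R\omega\le Cj^{-s}.$$

For (iii), the mean satisfies $|\langle\beta,\theta\rangle|\le R\|S^{1/2}\beta\|\le C\|\beta\|_{\mathbb G}$. The operator $\Delta$ represents the form

$$S-\hat\Sigma=(\Sigma-\hat\Sigma)-\mathrm E\,\theta\otimes\theta$$

on $\mathbb G$. By (9) and (i), the first part has operator norm at most $C\delta$. Its Hilbert–Schmidt norm is therefore at most $C\delta\sqrt m\le C$, since $s\ge1/2$. The second part has trace at most $C$, by the bound on the mean. $\square$

**Lemma 5.** *With $L=\log(1/\varepsilon)\ge2$, we have $\operatorname{Ent}(\mathcal K(BV(R)),\varepsilon)\le\varepsilon^{-1}\exp(CL^{2/5})$, where $BV(R)\subset L^2[0,1]$.*

**Proof.** *Step 1: a good subspace.* Each $\theta\in BV(R)$ equals $\int1_{[u,1]}\,d\sigma(u)$ almost everywhere, with $|\sigma|\le R\nu$ for some probability measure $\nu$. Its Haar coefficients satisfy

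$$|\theta_I|\le R|I|^{1/2}\nu(I).$$

Here $I$ is a half-open dyadic interval, or a symbol $*$ for the constant function, with $|*|=\nu(*)=1$.

In the standard orthonormal basis of the symmetric tensors, $\Phi(\theta)$ has coordinates $c_{\mathbf a}=\prod_I\theta_I^{a_I}/\sqrt{a_I!}$, where $\mathbf a$ is a finitely supported multi-index. Let $\mathcal M$ be the set of inclusion-minimal intervals with $a_I\ge1$. Put $j=|\mathcal M|$ and $\mathbf a'=\mathbf a-1_{\mathcal M}$. For $0<\eta<1$, and with $0^0=1$, define

$$d(\mathbf a')=\prod_I\frac{|I|^{a'_I/2}}{\sqrt{a'_I!}},\qquad\omega_{\mathbf a}=j^{-j/2}d(\mathbf a')\prod_{I\in\mathcal M}|I|,$$

$$z_{\mathbf a}(\nu)=R^{2|\mathbf a|}j^{-j/2}d(\mathbf a')\prod_{I\in\mathcal M}|I|^\eta\nu(I).$$

The intervals of $\mathcal M$ are disjoint, so the arithmetic–geometric mean inequality gives $\prod_{\mathcal M}\nu(I)\le j^{-j}$. Hence

$$c_{\mathbf a}^2\le R^{2|\mathbf a|}j^{-j}d(\mathbf a')^2\prod_{I\in\mathcal M}|I|\nu(I).$$

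Since $d(\mathbf a')\le1$, it follows that

$$c_{\mathbf a}^2\,\omega_{\mathbf a}^{\eta-1}\le z_{\mathbf a}(\nu),\qquad\omega_{\mathbf a}^{1+\eta}\le z_{\mathbf a}(\mathrm{Leb}).\tag{12}$$

For fixed $\mathcal M$, the index $\mathbf a'$ is supported on $*$ and on intervals containing a member of $\mathcal M$. There are at most $j$ such intervals at each level. Taking the product over these indices,

$$\sum_{\mathbf a'}R^{2|\mathbf a'|}d(\mathbf a')\le\prod_I(1+C|I|^{1/2})\le C^{j+1}.$$

Also $\sum_I|I|^\eta\nu(I)\le C/\eta$, and $j^{-j/2}\le(j!)^{-1/2}$. Uniformly in $\nu$, we get

$$\sum_{\mathbf a}z_{\mathbf a}(\nu)\le C\sum_j\frac{(C/\eta)^j}{(j!)^{3/2}}\le\exp(C\eta^{-2/3}).$$

Take $\eta=L^{-3/5}$, so that $\varepsilon^{-\eta}=\exp(L^{2/5})$. Let $V$ be spanned by the coordinates with $\omega_{\mathbf a}\ge\varepsilon$. By (12), with $Z=\exp(CL^{2/5})$,

$$\dim V\le Z/\varepsilon,\qquad\operatorname{dist}(\Phi(\theta),V)^2\le Z\varepsilon.\tag{13}$$

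After enlarging $C$, (13) holds on $BV(2eR)$. The distance bound also holds for each homogeneous component of $\Phi(\theta)$.

*Step 2: a small generating set.* Round the jump locations $u$ to a grid of mesh at most $\varepsilon^2$, and discard the tensor orders $n>L$. This changes $\Phi(\theta)$ by at most $C\varepsilon$. With independent random signs $\varsigma_l$, the polarization identity reads

$$\operatorname{Sym}(h_1\otimes\dots\otimes h_n)=\frac1{n!}\,\mathrm E\Big[\varsigma_1\cdots\varsigma_n\Big(\sum_l\varsigma_lh_l\Big)^{\otimes n}\Big].$$

Since $n^n/n!\le e^n$, the rounded $\theta^{\otimes n}$ lies in $2^{-n}$ times the absolutely convex hull of the tensors $\vartheta^{\otimes n}$, where

$$\vartheta=\frac{2eR}n\sum_{l\le n}\varsigma_l1_{[u_l,1]}\in BV(2eR)$$

and the $u_l$ are grid points. Thus $\mathcal K(BV(R))$ is within $C\varepsilon$ of twice the absolutely convex hull of a finite set $\mathcal G$. This set has $\log|\mathcal G|\le CL^2$, and each of its elements is within $\sqrt{Z\varepsilon}$ of $V$.

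The projection of this hull on $V$ is bounded, so it has $\varepsilon$-entropy at most $CLZ/\varepsilon$. Its projection on $V^\perp$ has Gaussian width at most $CL\sqrt{Z\varepsilon}$, so by (T2) it has $\varepsilon$-entropy at most $CL^2Z/\varepsilon$. Add the two bounds and rescale $\varepsilon$. $\square$

**Lemma 6.** *Let $m$ be large and $\varepsilon\le1$. Every $m$-dimensional subspace of $\mathbb H$ contains $e^{cm}$ vectors $\theta$ of norm $\varepsilon$ whose densities $L_\theta$ are $c\varepsilon$-separated in Hellinger and $L^2(\mu)$ distance.*

*If $\varepsilon=c_0\sqrt{m/N}$ with $c_0$ small, the squared minimax risks for these densities are at least $c\varepsilon^2$. In the unwarped models with $\tau_0=0$, $\tau_1=\theta$ and $b=0$, the minimax values of $\mathcal R$ and $\mathcal E$ are at least $c\varepsilon^2$ and $c\varepsilon$, respectively.*

**Proof.** By the standard packing bound for the sphere, we can choose $e^{cm}$ vectors of norm $\varepsilon$ with pairwise inner products at most $\varepsilon^2/2$. For any two of them, the event $\{x(\theta)>\varepsilon,\ x(\theta')<-\varepsilon\}$ has $\mu$-probability at least $c$. On this event, $L_\theta\ge e^{\varepsilon/2}$ and $L_{\theta'}\le e^{-\varepsilon}$. This gives the separation.

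On the same event, the two class probabilities lie on opposite sides of $1/2$, each at distance at least $c\varepsilon$. In both models the law of $x$ dominates $\mu/2$. Hence any probability estimate has total loss at least $c\varepsilon^2$ under the two models, and any classifier has total excess error at least $c\varepsilon$. The divergences between samples are at most $2N\varepsilon^2=2c_0^2m$. Apply (T5). $\square$

We now prove the theorems.

**Proof of Theorem 1.** For nonnegative $f'$, (5) gives

$$\int(\sqrt{f'}-\sqrt{f_Q})^2d\mu\le\int\frac{(f'-f_Q)^2}{f_Q}\,d\mu\le C\|f'-f_Q\|_{L^4(\mu)}^2.\tag{14}$$

The upper bound in (a) follows from (14), (T1) and Lemma 2 applied with $\sqrt3R$. Every vector of norm at most $Rm^{-s}$ in the span of $\psi_1,\dots,\psi_m$ belongs to $\Theta_s(R)$. Lemma 6 therefore gives the lower bound in (a), with $m\asymp\varepsilon^{-1/s}$, and those in (b), with $m\asymp N^{1/(2s+1)}$.

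For the upper bound in (b), by (T1) it suffices to bound

$$\sum_n\sum_{\mathbf i}(p-1)^n\,\mathrm E\|\hat M_{\mathbf i}-M_{\mathbf i}\|^2/n! .$$

In Lemma 1, take a geometric mean that gives a small weight $\kappa>0$ to the third term. Give the remaining weight to the first term if $u\le1$, and to the second if $u>1$. An active block then contributes at most

$$C^nm^{-2s}\big\{\min(u,1/u)\,2^{-\mathbf i^*/8}/\sqrt{n!}\big\}^{\kappa}.$$

Group the blocks as in Lemma 2. Within a group, $u$ runs through a geometric sequence of ratio 2, so $\sum\min(u,1/u)^\kappa\le C$. Summing $2^{-\kappa\mathbf i^*/8}$ over the groups of order $n$ gives at most $nC^n$. The active blocks therefore contribute at most

$$m^{-2s}\sum_n nC^n(n!)^{-\kappa/2}\le Cm^{-2s}.$$

An inactive block has $2^nD>N$. With $a=2s/(2s+1)<2s$, these blocks contribute at most

$$\sum_n\sum_{\mathbf i}\frac{C^nD^{-2s}}{n!}\Big(\frac{2^nD}N\Big)^a\le N^{-a}\sum_n\frac{C^n}{n!}.$$

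This proves the $L^p$ bound, for every $N\ge1$. The Hellinger bound follows from (14), since normalizing $\hat f^+$ at most doubles the distance. $\square$

**Proof of Theorem 2.** By (S1), both classes have probability at least $c$. The class sizes $N_k$ therefore satisfy $\mathrm E(1+N_k)^{-a}\le CN^{-a}$ for $a=2s/(2s+1)$. Conditioning on the labels and applying Theorem 1(b) gives

$$\mathrm E\|\hat f_k^+-f_{Q_k}\|^2_{L^4(\mu)}\le CN^{-a}.$$

The derivative of $\operatorname{expit}$ is bounded below on $[-A^2,A^2]$, so (T3) gives $\mathrm E\|v^{\mathsf T}(\hat b-b)\|^2_{L^2(P)}\le C(\log N)/N$. Now (7) bounds $\mathcal R$, and hence $\mathcal E$. Lemma 6 gives the lower bounds. $\square$

**Proof of Theorem 3.** Condition on the first half of the sample, and work on the event of Lemma 4. Its complement adds at most $e^{-m}$ to the risk.

By parts (i) and (ii), $\|\beta_m\|_{\mathbb G}\le C$ and $\|\beta_m-\beta_j\|_{\mathbb G}\le Cj^{-s}$. Hence $\beta_m\in\mathcal B$ when $A_1$ is large. Let $w_k$ be the image under $\theta\mapsto\beta_m$ of the measure

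$$\exp\{(\|\beta_m\|_{\mathbb G}^2-\|S^{1/2}\beta_m\|^2)/2\}\,dQ_k(\theta).$$

For large $A_1$ we have $w_k\in\mathcal W$, and $F_{w_k}=\int L_{S\beta_m}\,dQ_k$. By (T1), part (ii) and the Lipschitz property of $\Phi$,

$$\|F_{w_k}-f_{Q_k}\|_{L^4(\mu)}\le Cm^{-s}.$$

By (7), the approximation term in Lemma 3 is at most $Cm^{-2s}$.

By part (i) and Remark 1, $\Lambda\mathcal B$ lies in a set $\Theta_s(C)$ of $\mathbb G$. Lemma 2 bounds the entropy in Lemma 3 by $Cm$. Part (iii) allows us to apply that lemma, which gives

$$\mathcal R(\tilde\pi)\le C\{m^{-2s}+(m+\log N)/N\}+e^{-m}\le CN^{-2s/(2s+1)}.$$

The lower bounds for any fixed admissible $S$ follow from Theorem 2. $\square$

**Proof of Theorem 4.** *Upper bound.* Warping preserves the $BV$ norm, so $\theta=\tau_k\circ g\in BV(R)$. Let $\beta=(I+S)^{-1}\theta$. Then $\|\beta\|_{L^2}\le R$, and the identity $\beta=\theta-S\beta$ shows that $\|\beta\|_{BV}\le R+R^2$. Since

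$$L_\theta=\exp\{\langle\beta,x\rangle-\langle\beta,\theta\rangle/2\},$$

we have $f_{Q_k}=F_{w_k}$ for some $w_k\in\mathcal W$ when $A_1$ is large. Lemma 3 applies with $a=\theta$ and $\Delta=S$, because $\|S\|_{\rm HS}\le R$. Lemma 5 with $\varepsilon=N^{-1/3}$ gives the upper bound.

*No warping.* Here $\mathcal W$ can be restricted to multiples of point masses. The $L^2$ entropy of a $BV$ ball is $O(1/\varepsilon)$ (Birman and Solomjak, 1967), so the same argument gives risk $O(N^{-2/3})$. Trigonometric polynomials of degree $m$ satisfy $\|\theta\|_{BV}\le Cm\|\theta\|_{L^2}$. Lemma 6 with $S=0$ and $m\asymp N^{1/3}$ gives the matching lower bound.

*Lower bound, Step 1: a family of warping laws.* Take $S=0$, $b=0$, $v$ constant, and $\tau_0(t)=\tau_1(t)=Rt$. Let $n=\lfloor c_1(\log N)^{2/5}\rfloor$, with $c_1$ to be chosen. For $u$ uniform on $[0,1]^n$, put

$$g_u(t)=\frac1n\sum_{l=1}^n1\{t\ge(l-1+u_l)/n\}.$$

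These step functions are replaced by homeomorphisms in Step 4. For a function $h$ with mean zero and $|h|\le1/2$, let $\Pr(y=1\mid u)=\{1+h(u)\}/2$. The law of $x$ does not depend on $h$, and

$$\pi=(1+Th)/2\in[1/4,3/4],\qquad\text{where }Th=\mathrm E\{h(u)\mid x\}.$$

*Step 2: a subspace on which $T$ is bounded below.* For $l\le n$ and integers $a\ge1$, set

$$X_{l,a}=-\sqrt{2n}\int_{(l-1)/n}^{l/n}\cos(2\pi ant)\,x(t)\,dt=\frac{Rn^{-3/2}}{2\pi a}\sqrt2\sin(2\pi au_l)+\xi_{l,a}.$$

The $\xi_{l,a}$ are independent standard normal variables, independent of $u$. The products $X_{\mathbf a}=\prod_lX_{l,a_l}$ are orthogonal, with second moments at most $(1+R^2n^{-3})^n\le C$. With $\varphi_{\mathbf a}(u)=\prod_l\sqrt2\sin(2\pi a_lu_l)$,

$$\mathrm E(X_{\mathbf a}\mid u)=\varphi_{\mathbf a}(u)\prod_l\frac{Rn^{-3/2}}{2\pi a_l}.$$

We use a hyperbolic cross, as in entropy bounds for multivariate distribution functions (Blei et al., 2007). Let $V$ be spanned by the $\varphi_{\mathbf a}$ with $\sum_l\lfloor\log_2a_l\rfloor=q$. Its dimension is $D=2^qJ$, where $J=\binom{q+n-1}{n-1}$, and these indices satisfy $\prod_l a_l\le2^{q+n}$.

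For $h=\sum c_{\mathbf a}\varphi_{\mathbf a}\in V$, pair $Th$ with $\sum c_{\mathbf a}X_{\mathbf a}$. Cauchy–Schwarz gives

$$\|Th\|_2\ge c^nn^{-3n/2}2^{-q}\|h\|_2 .$$

Choose $h_1,\dots,h_D\in V$ with $Th_1,\dots,Th_D$ orthonormal. Since $|\varphi_{\mathbf a}|\le2^{n/2}$, there is a constant $C_1$ such that, for every $u$,

$$\sum_ih_i(u)^2=\sup\{h(u)^2:\ h\in V,\ \|Th\|_2\le1\}\le C_1^nn^{3n}8^qJ .\tag{15}$$

Let $q$ be the largest integer for which the right side of (15) is at most $N/\log N$. Then $q\sim\log_8N$, and increasing $q$ by one multiplies that side by at most 16. Using $J\ge(q/n)^{n-1}$, we obtain

$$D^3=8^qJ^3\ge\frac{N}{16\log N}\cdot\frac{J^2}{C_1^nn^{3n}}\ge\frac{cN}{(\log N)^3}\Big(\frac{q^2}{C_1n^5}\Big)^n .$$

For small $c_1$, the quantity in the last bracket exceeds $e$. Hence

$$D\ge N^{1/3}\exp\{c(\log N)^{2/5}\}.\tag{16}$$

*Step 3: Fano's inequality.* For $\varsigma\in\{\pm1\}^D$, let $h_\varsigma=c_0N^{-1/2}\sum_i\varsigma_ih_i$, and let $\bar h_\varsigma$ be its truncation to $[-1/2,1/2]$. Both functions are odd under $u_1\mapsto1-u_1$, so $\bar h_\varsigma$ has mean zero and is admissible in Step 1.

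For random signs, (15) bounds the variance of $h_\varsigma(u)$ by $c_0^2/\log N$. If $c_0^2\le1/32$, Hoeffding's inequality gives $\Pr\{|h_\varsigma(u)|>1/2\}\le2N^{-4}$. By Cauchy–Schwarz, $\mathrm E\|h_\varsigma-\bar h_\varsigma\|_2^2\le N^{-2}/2$. Thus at least half of the sign vectors satisfy $\|h_\varsigma-\bar h_\varsigma\|_2\le1/N$.

A Hamming ball of radius $D/4$ contains a fraction at most $e^{-D/8}$ of the cube. We can therefore select at least $e^{D/8}/2$ of these sign vectors at pairwise Hamming distance at least $D/4$.

Since $T$ is a contraction, the corresponding class probabilities have pairwise $L^2$ distances between $\frac14c_0\sqrt{D/N}$ and $2c_0\sqrt{D/N}$. They take values in $[1/4,3/4]$ and share the same law of $x$, so the divergences between samples are at most $Cc_0^2D$. For small $c_0$, (T5) bounds the minimax risk below by $cD/N$. By (16), this is the claimed bound.

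*Step 4: homeomorphisms.* Interpolate $g_u$ linearly on a grid of mesh $\delta$, multiply by $1-\delta$ and add $\delta t$. For almost every $u$ this gives a homeomorphism of $[0,1]$, and it converges to $g_u$ in $L^2$, uniformly in $u$, as $\delta\to0$.

For fixed $N$, the finitely many laws of $(y,x)$ then converge in total variation. By (6), their class probabilities converge in $L^1$, and hence in $L^2$. The risks therefore converge uniformly over $[0,1]$-valued estimators, and the lower bound holds for homeomorphic warps. $\square$
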